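# Global Convergence of Incremental Natural Actor-Critic: An Exact Step-Size Condition

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine when the incremental natural actor-critic of Bhatnagar, Sutton, Ghavamzadeh and Lee (their Algorithm 3) finds an optimal policy. Their theorem is local and concerns a projected version of the algorithm. We analyze the algorithm as it is run: on one trajectory, with Gibbs policies and a linear critic, and without projection, regularization, added exploration or a lower bound on the Fisher matrix. Let $\alpha_t$ and $\beta_t$ be the critic and actor step sizes. If $\sum_t\alpha_t\exp(-\kappa\sum_{k<t}\beta_k)=\infty$ for every $\kappa>0$, then almost surely the last iterate is asymptotically optimal up to a constant multiple of the approximation error. It converges to the exact optimum when that error is small relative to the action gap. In every nontrivial problem of the latter kind, the step-size condition is also necessary for convergence from all initial conditions. The condition excludes every power-law schedule, and no deterministic schedule satisfying it gives a polynomial rate. Normalizing the actor step gives global convergence at an explicit polynomial rate.

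**Key Words:** Actor-critic algorithms, natural gradient, average reward, function approximation, two-timescale stochastic approximation, global convergence.

## 1 Introduction

An actor-critic algorithm improves a parameterized policy with the help of a value function learned at the same time [13]. Natural-gradient versions [11] precondition the policy update by the inverse Fisher matrix. Bhatnagar, Sutton, Ghavamzadeh and Lee [6, 7] introduced fully incremental algorithms of this kind. Their Algorithm 3 stores no matrix and performed best in their experiments. Theorem 4 of [6] asserts that, when its actor is projected onto a compact set, it converges to equilibria of an associated differential equation. The authors leave open whether the projection is needed, and they name the quality of the limit as the main open question.

The two questions are linked. A Gibbs policy can eliminate a suboptimal action only if its parameter tends to infinity, and then the Fisher matrix degenerates. The algorithm learns about an action only when it takes that action, so an early mistake may never be corrected. Existing global analyses avoid this by assuming a uniformly positive Fisher matrix [8, 23], adding exploration [12], holding the policy fixed during long inner loops [10], or using exact values [18].

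We analyze the original recursions. Put $\tau_t=\sum_{k<t}\beta_k$. The deciding condition is

$$\sum_t\alpha_t e^{-\kappa\tau_t}=\infty\quad\text{for every }\kappa>0.\tag{E}$$

Under (E), and for arbitrary actor and critic features, the limiting loss in average reward is at most $C\varepsilon$ almost surely, where $\varepsilon$ is the approximation error. If $C\varepsilon$ is below the action gap, the limiting loss is zero. When (E) fails, every such problem with a suboptimal action has initial conditions from which the algorithm stays suboptimal with probability arbitrarily close to one.

The main tool is a Lyapunov function for the natural-gradient estimate that works for all Gibbs policies at once, however ill-conditioned their Fisher matrices are. Our results are asymptotic, the constant $C$ can be very large, and we do not treat the other three algorithms of [6].

Section 2 gives the framework and Section 3 the stochastic approximation tools. Section 4 defines the approximation error and constructs the Lyapunov function. Section 5 recalls the algorithm, and Section 6 contains the main results, Theorems 1 and 2. Section 7 compares them with earlier work, and Section 8 concludes.

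## 2 The Policy Gradient Framework

Consider a Markov decision process with $n$ states, a finite action set $\mathcal A$, transition probabilities $P(s,a,s')$ and bounded random rewards with means $R(s,a)$. Given the past, the law of $(r_{t+1},s_{t+1})$ depends only on $(s_t,a_t)$. Let $\mathcal F_t$ be the history up to and including $s_t$. As in [6], we assume the following.

**(A1)** Under every stationary policy $\pi$, the state transition matrix $P^\pi$ is irreducible and aperiodic.

Let $d^\pi$ be the stationary distribution, $J(\pi)$ the average reward, and $V^\pi$ the differential value function with $d^\pi\cdot V^\pi=0$. Put

$$Q^\pi(s,a)=R(s,a)-J(\pi)+\sum_{s'}P(s,a,s')V^\pi(s'),\qquad A^\pi(s,a)=Q^\pi(s,a)-V^\pi(s).$$

These quantities and the matrix $(I-P^\pi+\mathbf 1d^{\pi\top})^{-1}$ are rational functions of $\pi$ without poles on the compact set of policies. They are therefore bounded, with bounded derivatives. Also $d^\pi(s)\ge d_{\min}>0$, and there is a constant $C_P$, depending only on $P$, such that

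$$(I-P^\pi)x=h-(d^\pi\cdot h)\mathbf 1\quad\Longrightarrow\quad \max x-\min x\le C_P\|h\|_\infty.\tag{1}$$

Stationarity gives the performance difference identity

$$J(\pi')-J(\pi)=\sum_{s,a}d^{\pi'}(s)\pi'(s,a)A^\pi(s,a).\tag{2}$$

Let $\mu^*$ be an optimal deterministic policy, with average reward $J^*$ and advantage function $A^*$. By (2), $\max_aA^*(s,a)=0$ in each state. We exclude the trivial case $A^*\equiv0$, in which every policy is optimal, and define the *action gap*

$$\Delta=\min\{-A^*(s,a):A^*(s,a)<0\}.$$

**(A2)** The policies are Gibbs policies, $\pi^\theta(s,a)\propto\exp(\phi_{sa}\cdot\theta)$, with arbitrary feature vectors $\phi_{sa}$.

We write $J(\theta)$, $Q^\theta$ and so on for the quantities attached to $\pi^\theta$. We use $\mathbf E_\theta$ for expectation over a stationary transition and $\|\cdot\|_\theta$ for the corresponding $L^2$ norm. The compatible features and the Fisher matrix are

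$$\psi_{sa}=\phi_{sa}-\sum_b\pi^\theta(s,b)\phi_{sb},\qquad G(\theta)=\mathbf E_\theta[\psi\psi^\top].$$

For a vector $w$, the symbols $\phi w$ and $\psi w$ denote the functions $\phi_{sa}\cdot w$ and $\psi_{sa}\cdot w$. For a function $h(s,a)$, let

$$\operatorname{sp}_s(h)=\max_ah(s,a)-\min_ah(s,a),\qquad \|h\|_{\rm sp}=\max_s\operatorname{sp}_s(h).$$

Let $U=\{\phi_{sa}-\phi_{sb}\}$ be the set of within-state feature differences, and let $H\ne\{0\}$ be its span. Parameter components orthogonal to $H$ affect neither the policy nor the evolution of the other components. We therefore take all actor vectors in $H$, where $w\mapsto\|\phi w\|_{\rm sp}$ is a norm.

Put $L=n^2$, and let $E_t$ be the event that every state occurs among $s_t,\dots,s_{t+L}$.

**Lemma 1** There is $q_0>0$, depending only on $P$, such that $\Pr(E_t\mid\mathcal F_t)\ge q_0$ under every nonanticipating choice of actions.

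**Proof** Fix a target state and let $\mathcal S_0$ consist of it. Obtain $\mathcal S_{j+1}$ by adding to $\mathcal S_j$ the states from which every action enters $\mathcal S_j$ with positive probability. If these sets stabilized at a proper subset, some deterministic policy would keep its complement closed, contradicting (A1). The target is thus reached within $n$ steps with probability at least $q^n$, where $q$ is the least positive transition probability. Taking the targets in turn gives $q_0=q^{L}$. □

## 3 Two-Timescale Stochastic Approximation

Throughout, $\alpha_t\in(0,1)$ is deterministic and nonincreasing, $\beta_t>0$ is $\mathcal F_{t+1}$-measurable, and almost surely

$$\sum_t\alpha_t=\sum_t\beta_t=\infty,\qquad \sum_t\alpha_t^2<\infty,\qquad \beta_t=o(\alpha_t).\tag{3}$$

We use two classical results.

- The Robbins–Siegmund theorem [21]. Suppose $W_t,D_t\ge0$ are adapted, $\gamma_t\ge0$ is summable, and $\mathbf E[W_{t+1}\mid\mathcal F_t]\le W_t-D_t+\gamma_t(1+W_t)$. Then almost surely $W_t$ has a finite limit and $\sum D_t<\infty$.
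- Lévy's conditional Borel–Cantelli lemma. For adapted $Y_t\in[0,1]$, the series $\sum Y_{t+1}$ and $\sum\mathbf E[Y_{t+1}\mid\mathcal F_t]$ almost surely converge or diverge together.

Call $\sum_{k=t}^{t'-1}\alpha_k$ the *mass* of the window $[t,t')$. Following Kushner and Clark [15], call a bounded sequence $e_t$ *negligible* if, for each $\Lambda$, the sums $\sum_{k=t}^{t'-1}\alpha_ke_k$ tend to zero as $t\to\infty$, uniformly over windows of mass at most $\Lambda$.

Sequences tending to zero are negligible, and so, almost surely, are bounded martingale differences. Summation by parts gives two further examples. One is $x_t-x_{t+1}$ for bounded $x_t$. The other is $M_te_t$, where $e_t$ is negligible, $M_t$ is bounded and $M_{t+1}-M_t=O(\alpha_t)$.

Below, $K$ denotes a finite constant that may change from line to line. In pathwise arguments it may depend on the path. Let $Z_t=(s_t,a_t,r_{t+1},s_{t+1})$.

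**Lemma 2** Suppose $\theta_t$ is adapted and $a_t\sim\pi^{\theta_t}(s_t,\cdot)$. Let $F(\theta,Z)$ be bounded and uniformly Lipschitz in $\theta$, and put $\bar F(\theta)=\mathbf E_\theta F(\theta,Z)$. Almost surely on the event $\theta_{t+1}-\theta_t\to0$, the sequence $F(\theta_t,Z_t)-\bar F(\theta_t)$ is negligible.

**Proof** We use the Poisson equation, as in [4]. The equation $(I-P^\theta)\nu^\theta=\mathbf E_\theta[F\mid s=\cdot]-\bar F(\theta)$ has a solution that is bounded and Lipschitz in $\theta$. The sequence in question equals

$$\begin{aligned}&\big[F(\theta_t,Z_t)-\bar F(\theta_t)+\nu^{\theta_t}(s_{t+1})-\nu^{\theta_t}(s_t)\big]\\&\quad+\big[\nu^{\theta_t}(s_t)-\nu^{\theta_{t+1}}(s_{t+1})\big]+\big(\nu^{\theta_{t+1}}-\nu^{\theta_t}\big)(s_{t+1}).\end{aligned}$$

The first term is a bounded martingale difference, the second telescopes, and the third tends to zero. □

**Lemma 3** Let $x_{t+1}=x_t+\alpha_t(e_t-X_tx_t)$ with $e_t$ and $X_t$ bounded. Suppose the symmetric part of $X_t$ is $Y_t+N_t$, where $Y_t\succeq cI$ for some $c>0$ and $N_t$ is negligible. Then $x_t$ is bounded. If $e_t$ is negligible, then $x_t\to0$.

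**Proof** Fix a small $h>0$. Choose $t_0$ so that $\alpha_{t_0}\le h$ and $\|\sum\alpha_kN_k\|\le ch/4$ on every later window of mass at most $2h$. Partition the times from $t_0$ on into windows $[t,t')$ of mass between $h$ and $2h$. Let $m$ be the largest norm of a partial sum of $\alpha_ke_k$ in such a window.

Gronwall's inequality gives $|x_k-x_t|\le K(h|x_t|+m)$ within the window. Hence

$$x_{t'}=\Big(I-\sum_k\alpha_kX_k\Big)x_t+O(h^2|x_t|+m).$$

If $h$ is small enough in terms of $c$ and $\sup\|X_t\|$, then $|x_{t'}|\le(1-ch/2)|x_t|+Km$. Both claims follow. The resulting bound on $\sup|x_t|$ depends only on $x_0$, $t_0$, $c$, the step sizes $\alpha_t$ and the bounds on $e_t$ and $X_t$. □

## 4 Policy Gradient with Approximation

The critic represents values as $f_s\cdot v$. We keep the assumption of [6].

**(A3)** The function $s\mapsto f_s\cdot v$ is constant only for $v=0$.

When there is a single state, the critic has no features. Under (A1) and (A3), each policy has a unique temporal-difference (TD) fixed point [22]. For $\pi^\theta$ it is the solution $v^\theta$ of

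$$\mathbf E_\theta\big[(r-J(\theta)+(f_{s'}-f_s)\cdot v)f_s\big]=0.$$

By compactness of the policy set, $v^\theta$ is bounded and Lipschitz in $\theta$. Put $\hat Q^\theta(s,a)=R(s,a)+\sum_{s'}P(s,a,s')f_{s'}\cdot v^\theta$. The *approximation error* is

$$\varepsilon=\sup_\theta\Big(\min_{u\in H}\|Q^\theta-\phi u\|_{\rm sp}+\|\hat Q^\theta-Q^\theta\|_{\rm sp}\Big).\tag{4}$$

It is always finite. It vanishes for tabular features. It also vanishes when $R$ and $P$ are linear in $\phi$ and the critic can represent each $V^\theta$ up to a constant.

Let $\sigma(\pi)^2=\sum_{s,a}d^\pi(s)\pi(s,a)A^\pi(s,a)^2$, and let $\partial_w$ denote differentiation in $\theta$ along $w$.

**Lemma 4** There is a constant $C_1$, depending only on $P$, with the following properties.

(a) For each policy $\pi$, some deterministic policy $\mu$ satisfies $|J(\pi)-J(\mu)|\le C_1\sigma(\pi)$ and $\|Q^\pi-Q^\mu\|_{\rm sp}\le C_1\sigma(\pi)$.

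(b) If $A^\pi\le\eta$ everywhere, then $\|Q^\pi-A^*\|_{\rm sp}\le C_1\eta$.

(c) $\partial_wJ(\theta)=\mathbf E_\theta[A^\theta\,\psi w]$ and $\|\partial_wQ^\theta\|_{\rm sp}\le C_1\sigma(\pi^\theta)\|\psi w\|_\theta$.

**Proof** For deterministic $\mu$, put $h(s)=A^\pi(s,\mu(s))$. The Poisson equations of the two policies give

$$J(\mu)-J(\pi)=d^\mu\cdot h,\qquad (I-P^\mu)(V^\mu-V^\pi)=h-(d^\mu\cdot h)\mathbf 1.$$

By (1), $\|Q^\mu-Q^\pi\|_{\rm sp}\le C_P\|h\|_\infty$.

For (a), let $\mu(s)$ be a most probable action under $\pi$. Then $\|h\|_\infty\le\sigma(\pi)\sqrt{|\mathcal A|/d_{\min}}$.

For (b), take $\mu=\mu^*$. Then $h\le\eta$ and $d^\mu\cdot h\ge0$, so $\|h\|_\infty\le\eta/d_{\min}$. Note that $\|Q^{\mu^*}-A^*\|_{\rm sp}=0$.

For (c), differentiating the Poisson equation gives $(\partial_wJ)\mathbf 1+(I-P^\theta)\partial_wV^\theta=h$, where now $h(s)=\sum_a\pi^\theta(s,a)A^\theta(s,a)\,\psi_{sa}\cdot w$. Averaging under $d^\theta$ gives the first claim. Cauchy–Schwarz gives $\|h\|_\infty\le\sigma(\pi^\theta)\|\psi w\|_\theta/d_{\min}$, and (1) gives the second. □

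The next lemma replaces the lower bound on the Fisher matrix. It is a smooth Lyapunov form of the fact that successive projections onto finitely many affine subspaces remain bounded [2, 19].

**Lemma 5** There are a smooth function $W:H\to\mathbb R$ and a constant $C_0$, both depending only on $U$, such that:

(a) $W(x)-|x|^2$ is nonnegative, and it and its first two derivatives are bounded by $C_0$;

(b) for all $x\in H$, $z\in U$ and $|c|\le1$,

$$(z\cdot\nabla W(x))\,(z\cdot x-c)\ge\tfrac14(z\cdot\nabla W(x))^2.$$

**Proof** Let $\mathcal M$ be the finite family of subspaces spanned by subsets of $U$, including $\{0\}$. Let $\bar z=\max_{z\in U}|z|$. Let $\ell>0$ be the least value of $\operatorname{dist}(z,M)$ over $M\in\mathcal M$ and $z\in U\setminus M$. Define

$$k_0=0,\qquad k_{j+1}=k_j+4\ell^{-2}\big(1+\bar z+\bar z\sqrt{k_j}\big)^2,$$

$$W_0(y)=\max_{M\in\mathcal M}\big\{\operatorname{dist}(y,M)^2+k_{\dim M}\big\}.$$

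Then $W_0$ is locally Lipschitz and $0\le W_0(y)-|y|^2\le k_{\dim H}$.

Let $y$ be a point of differentiability, and let $M$, of dimension $j$, attain the maximum. Write $y=y_\parallel+y_\perp$ relative to $M$. Then $\nabla W_0(y)=2y_\perp$. Comparing $M$ with $\{0\}$ gives $|y_\parallel|^2\le k_j$. For $z\in U\setminus M$, comparing $M$ with $M+\mathbb Rz$ gives

$$\frac{(z\cdot y_\perp)^2}{\operatorname{dist}(z,M)^2}\ge k_{j+1}-k_j,\qquad\text{so}\qquad |z\cdot y_\perp|\ge2\big(1+\bar z+\bar z\sqrt{k_j}\big).$$

If $|x-y|\le1$, it follows that $z\cdot x-c$ differs from $z\cdot y_\perp$ by at most $|z\cdot y_\perp|/2$. Therefore

$$(z\cdot\nabla W_0(y))\,(z\cdot x-c)\ge\tfrac14(z\cdot\nabla W_0(y))^2.\tag{5}$$

For $z\in M$, both sides of (5) are zero.

Let $W$ be the convolution of $W_0$ with a smooth symmetric probability density supported in the unit ball. Then $W-|x|^2$ is a positive constant plus the convolution of a bounded nonnegative function with that density, which proves (a). Averaging (5) over $y$ and applying Jensen's inequality proves (b). □

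## 5 The Actor-Critic Algorithm

At time $t$, draw $a_t\sim\pi^{\theta_t}(s_t,\cdot)$ and observe $r_{t+1}$ and $s_{t+1}$. Write $f_t=f_{s_t}$, and let $\psi_t$ be $\psi_{s_ta_t}$ evaluated at $\theta_t$. Let $\xi_t=c_J\alpha_t<1$ for a constant $c_J>0$. Algorithm 3 of [6] is

$$\begin{aligned}
\textbf{Average reward:}\quad&\hat J_{t+1}=(1-\xi_t)\hat J_t+\xi_tr_{t+1},\\
\textbf{TD error:}\quad&\delta_t=r_{t+1}-\hat J_{t+1}+(f_{t+1}-f_t)\cdot v_t,\\
\textbf{Critic:}\quad&v_{t+1}=v_t+\alpha_t\delta_tf_t,\\
&w_{t+1}=w_t+\alpha_t(\delta_t-\psi_t\cdot w_t)\psi_t,\\
\textbf{Actor:}\quad&\theta_{t+1}=\theta_t+\beta_tw_{t+1}.
\end{aligned}$$

The initial values are deterministic and otherwise arbitrary. Define

$$p_t=\min_{s,a}\pi^{\theta_t}(s,a),\qquad \hat Q_t(s,a)=(1-\xi_t)R(s,a)+\sum_{s'}P(s,a,s')f_{s'}\cdot v_t.$$

Then $\mathbf E[\delta_t\mid\mathcal F_t,a_t=a]$ equals $\hat Q_t(s_t,a)$ plus a term that does not depend on $a$.

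## 6 Convergence Analysis

We assume (A1)–(A3) and (3). We first show that $v_t$ and $w_t$ are bounded, and then that the action values settle to within $O(\varepsilon)$. Neither step uses (E). That condition determines where they settle.

### 6.1 Stability of the Critic

**Lemma 6** For every $\eta>0$ there is $D<\infty$ such that, under every nonanticipating choice of actions, $\Pr(\sup_t(|v_t|+|\delta_t|)\le D)\ge1-\eta$.

**Proof** The sequence $\hat J_t$ is deterministically bounded. The recursion for $v_t$ has the form of Lemma 3, with $e_t=(r_{t+1}-\hat J_{t+1})f_t$ and $X_t=f_t(f_t-f_{t+1})^\top$. With $b_t=f_{t+1}-f_t$, the symmetric part of $X_t$ is

$$\tfrac12b_tb_t^\top+\tfrac12\big(f_tf_t^\top-f_{t+1}f_{t+1}^\top\big).$$

Up to telescoping terms, this equals $B_t=(2L)^{-1}\sum_{j<L}b_{t+j}b_{t+j}^\top$. The weighted sums of those terms over any window starting at $t$ are at most a deterministic multiple of $\alpha_t$.

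By (A3), the oscillation of $s\mapsto f_s\cdot x$ is bounded below over unit vectors $x$. Hence $B_t\succeq c\mathbf 1_{E_t}I$ for some $c>0$. With $m_t=\mathbf 1_{E_t}-\Pr(E_t\mid\mathcal F_t)$, Lemma 1 gives $B_t-cm_tI\succeq cq_0I$.

Along each residue class modulo $L$, the $m_t$ are martingale differences bounded by one. By Doob's inequality, for every $\eta'>0$,

$$\Pr\Big(\sup_{t'>t\ge t_0}\Big|\sum_{k=t}^{t'-1}\alpha_km_k\Big|>\eta'\Big)\le\frac{4L^2}{\eta'^2}\sum_{k\ge t_0}\alpha_k^2.$$

Thus $X_t$ almost surely satisfies the hypothesis of Lemma 3. Moreover, a single deterministic $t_0$ serves in the proof of that lemma with probability at least $1-\eta$, whatever the action rule. This bounds $v_t$, and hence $\delta_t$. □

**Lemma 7** There is a constant $C_2$, depending only on $U$, such that almost surely:

(a) $\sup_t|w_t|<\infty$;

(b) if $\sum_t\alpha_tp_t=\infty$, then for every $u\in H$,

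$$\limsup_t|w_t-u|\le C_2\limsup_t\|\hat Q_t-\phi u\|_{\rm sp}.$$

**Proof** Fix $u$ in a countable dense subset of $H$, a rational $\rho>0$, and integers $t_0$ and $D$. Let $T$ be the first $t\ge t_0$ at which $\|\hat Q_t-\phi u\|_{\rm sp}>\rho$ or $|v_t|>D$. Put $x_t=(w_t-u)/\rho$ and $y_t=\nabla W(x_t)$.

Let $t_0\le t<T$, and abbreviate $\pi_a=\pi^{\theta_t}(s_t,a)$ and $z_{ab}=\phi_{s_ta}-\phi_{s_tb}$. Writing a covariance as a sum over pairs gives

$$\mathbf E[x_{t+1}-x_t\mid\mathcal F_t]=\frac{\alpha_t}{\rho}\operatorname{Cov}_\pi(\phi,\hat Q_t-\phi w_t)=-\frac{\alpha_t}2\sum_{a,b}\pi_a\pi_b\,(z_{ab}\cdot x_t-c_{ab})\,z_{ab}.$$

Here $c_{ab}$ is the difference between the values of $(\hat Q_t-\phi u)/\rho$ at $(s_t,a)$ and $(s_t,b)$, so $|c_{ab}|\le1$. By Lemma 5(b), the inner product of this mean increment with $y_t$ is at most

$$-\frac{\alpha_t}4\operatorname{Var}_\pi(\phi y_t)\le-\frac{\alpha_tp_t}8\operatorname{sp}_{s_t}(\phi y_t)^2.$$

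The Hessian of $W$ is bounded and $|x_{t+1}-x_t|\le K\alpha_t(1+|x_t|)$, with $K$ deterministic. Hence

$$\mathbf E[W(x_{t+1})\mid\mathcal F_t]\le W(x_t)-\frac{\alpha_tp_t}8\operatorname{sp}_{s_t}(\phi y_t)^2+K\alpha_t^2\big(1+W(x_t)\big).$$

Apply the Robbins–Siegmund theorem to the process stopped at $T$. Almost surely on $\{T=\infty\}$,

$$W(x_t)\text{ converges},\qquad \sum_t\alpha_tp_t\operatorname{sp}_{s_t}(\phi y_t)^2<\infty.\tag{6}$$

By Lemma 6, almost every path has $T=\infty$ for some choice of $(u,\rho,t_0,D)$. This proves (a). It also follows that $y_{t+1}-y_t\to0$ and $\theta_{t+1}-\theta_t\to0$, so $p_{t+1}/p_t\to1$.

Now suppose $T=\infty$ and $\liminf|y_t|>0$. For large $t$, some state $s$ has $\operatorname{sp}_s(\phi y_k)$ above a fixed positive number for all $k\in[t,t+L]$. On $E_t$ that state is visited during this interval. Thus (6) implies $\sum_t\alpha_{t+L}p_t\mathbf 1_{E_t}<\infty$. Apply Lévy's lemma along each residue class modulo $L$ and use Lemma 1. This gives $\sum_t\alpha_{t+L}p_t<\infty$, and therefore $\sum_t\alpha_tp_t<\infty$.

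So if $T=\infty$ and $\sum\alpha_tp_t=\infty$, then $\liminf|y_t|=0$. Lemma 5(a) gives $\liminf|x_t|\le C_0/2$. Since $W(x_t)$ converges,

$$\limsup|x_t|^2\le\lim W(x_t)\le C_0^2/4+C_0=:C_2^2.$$

Every rational $\rho>\limsup\|\hat Q_t-\phi u\|_{\rm sp}$ has $T=\infty$ for suitable $t_0$ and $D$. This proves (b) on the dense set, and both sides of (b) are continuous in $u$. □

### 6.2 Behavior under General Step Sizes

**Lemma 8** Almost surely $v_t-v^{\theta_t}\to0$ and $\limsup_t\|\psi w_t-A^{\theta_t}\|_{\theta_t}\le2\varepsilon$.

**Proof** By Lemma 7(a), $\theta_{t+1}-\theta_t=O(\beta_t)=o(\alpha_t)$. The error $\hat J_t-J(\theta_t)$ obeys the recursion of Lemma 3 with $X_t=c_J$ and $e_t=c_J(r_{t+1}-J(\theta_t))+o(1)$. This $e_t$ is negligible by Lemma 2, so the error tends to zero.

The error $v_t-v^{\theta_t}$ obeys the same recursion with $X_t$ as in Lemma 6 and

$$e_t=\big(r_{t+1}-J(\theta_t)+(f_{t+1}-f_t)\cdot v^{\theta_t}\big)f_t+o(1).$$

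This is again negligible, which proves the first claim.

Let $g(\theta)=\mathbf E_\theta[\hat Q^\theta\psi]$. Lemma 2 and the bound $w_{k+1}-w_k=O(\alpha_k)$ give

$$w_{k+1}=w_k+\alpha_k\big(g(\theta_k)-G(\theta_k)w_k+e_k\big)$$

with $e_k$ negligible. Fix $\Lambda\ge1$. For large $t'$, choose $t$ so that $[t,t')$ has mass between $\Lambda$ and $\Lambda+1$. The parameter $\theta_k$ moves by $o(1)$ in this window. Put $\bar G=G(\theta_t)$ and $\zeta_k=\bar Gw_k-g(\theta_t)$. Then

$$\zeta_{k+1}=(I-\alpha_k\bar G)\zeta_k+\alpha_k\bar G(e_k+o(1)).$$

Let $x$ be a unit eigenvector of $\bar G$ with eigenvalue $\lambda$. Cauchy–Schwarz gives

$$|x\cdot\zeta_t|=\big|\mathbf E_{\theta_t}[(\psi x)(\psi w_t-\hat Q^{\theta_t})]\big|\le K\sqrt\lambda.$$

For large $t$, the weights $\prod_{k<j<t'}(1-\alpha_j\lambda)$ lie in $[0,1]$ and are monotone in $k$. Summation by parts therefore gives

$$|x\cdot\zeta_{t'}|\le K\sqrt\lambda\,e^{-\lambda\Lambda}+o(1)\le K\Lambda^{-1/2}+o(1),$$

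with $K$ independent of $\Lambda$. Since $\Lambda$ is arbitrary, $G(\theta_t)w_t-g(\theta_t)\to0$.

Let $u_t$ attain the minimum in (4) at $\theta_t$. These vectors are bounded. Let $\hat A$ be $\hat Q^{\theta_t}$ centered under $\pi^{\theta_t}$ in each state. Then $|\psi u_t-\hat A|\le\varepsilon$ and $|\hat A-A^{\theta_t}|\le\varepsilon$ pointwise. Consequently

$$\begin{aligned}\|\psi w_t-\hat A\|_{\theta_t}^2&=(w_t-u_t)\cdot\big(G(\theta_t)w_t-g(\theta_t)\big)+\mathbf E_{\theta_t}\big[(\psi u_t-\hat A)(\psi w_t-\hat A)\big]\\&\le o(1)+\varepsilon\|\psi w_t-\hat A\|_{\theta_t}.\end{aligned}$$

The second claim follows from the triangle inequality. □

Lemma 8 says nothing about actions whose probabilities vanish. It is nevertheless enough to confine the action values. The argument is a quantitative form of the standard one for a Lyapunov function with finitely many critical values [3].

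**Lemma 9** There is a constant $C_3$, depending only on $P$, such that almost surely every limit point $\bar Q$ of $Q^{\theta_t}$ satisfies

$$\limsup_t\|Q^{\theta_t}-\bar Q\|_{\rm sp}\le C_3\varepsilon.$$

**Proof** Write $J_t,Q_t,\sigma_t$ for the values at $\theta_t$, and let $N=|\mathcal A|^n$. Fix $\eta>4\varepsilon$, and call $t$ *flat* if $\sigma_t\le\eta$.

We have $w_{t+1}-w_t\to0$. So at every sufficiently large time that is not flat, Lemma 8 gives $\|\psi w_{t+1}-A^{\theta_t}\|_{\theta_t}\le\sigma_t/2$. At such times, Lemma 4(c) and Taylor's formula, whose remainder is $O(\beta_t^2)$, yield

$$J_{t+1}-J_t\ge\tfrac14\beta_t\sigma_t^2,\qquad \|Q_{t+1}-Q_t\|_{\rm sp}\le2C_1\beta_t\sigma_t^2\le8C_1(J_{t+1}-J_t).\tag{7}$$

Since $J$ is bounded and $\sum\beta_t=\infty$, there are infinitely many flat times.

Suppose $\liminf J_t<j<\limsup J_t$. Then $J_t\ge j>J_{t+1}$ infinitely often. By (7) these times are eventually flat, and $J_t\to j$ along them. Lemma 4(a) places $j$ within $C_1\eta$ of the average reward of one of the $N$ deterministic policies. Hence

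$$\limsup J_t-\liminf J_t\le2NC_1\eta.$$

Summing (7) from the most recent flat time shows that $Q_t$ is within $16NC_1^2\eta+o(1)$ of its value at that time. By Lemma 4(a), every limit point of $Q_t$ is therefore within $\rho=(C_1+16NC_1^2)\eta$ of some $Q^\mu$ with $\mu$ deterministic.

The sequence $Q_t$ is bounded and its increments vanish, so its limit set is connected. The image of this set under $\|\cdot-\bar Q\|_{\rm sp}$ is an interval containing zero. It is covered by $N$ intervals of length $2\rho$, so its length is at most $2N\rho$. Now let $\eta\downarrow4\varepsilon$. □

### 6.3 Global Convergence

**Theorem 1** There is a constant $C$, depending only on $P$ and $\phi$, such that the following holds almost surely on the event $\sum_t\alpha_tp_t=\infty$:

$$\limsup_t\|\phi w_t-A^*\|_{\rm sp}\le C\varepsilon,\tag{8}$$

$$\limsup_t\max_{s,a}\Big|\frac{\log\pi^{\theta_t}(s,a)}{\tau_t}-A^*(s,a)\Big|\le C\varepsilon,\tag{9}$$

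$$\limsup_t\big(J^*-J(\theta_t)\big)\le C\varepsilon.\tag{10}$$

If $C\varepsilon<\Delta$, then on the same event $J(\theta_t)\to J^*$, and

$$\limsup_t\Big|\frac{\log(J^*-J(\theta_t))}{\tau_t}+\Delta\Big|\le C\varepsilon.\tag{11}$$

**Proof** Let $\bar\pi$ be a limit point of the policies $\pi^{\theta_t}$, and put $\bar Q=Q^{\bar\pi}$. By (4) and continuity, some $u\in H$ has $\|\bar Q-\phi u\|_{\rm sp}\le\varepsilon$. Lemma 8 gives $\hat Q_t-\hat Q^{\theta_t}\to0$. Together with (4) and Lemma 9, this yields

$$\limsup_t\|\hat Q_t-\phi u\|_{\rm sp}\le(C_3+2)\varepsilon.$$

Lemma 7(b) holds simultaneously for all $u$, so it applies to this random one. It gives

$$\limsup_t\|\phi w_t-\bar Q\|_{\rm sp}\le C_4\varepsilon,$$

where $C_4$ depends only on $P$ and $\phi$.

Since $\theta_t=\theta_0+\sum_{k<t}\beta_kw_{k+1}$ and $\tau_t\to\infty$, the same bound holds with $\theta_t/\tau_t$ in place of $w_t$. Thus $\pi^{\theta_t}(s,a)\to0$ whenever $\bar Q(s,a)<\max_b\bar Q(s,b)-C_4\varepsilon$. The policy $\bar\pi$ gives no weight to such actions, so $A^{\bar\pi}\le C_4\varepsilon$. Lemma 4(b) now proves (8), with $C=(1+C_1)C_4$.

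Bound (8) also passes to $\theta_t/\tau_t$. This gives (9), because $\max_aA^*(s,a)=0$ and

$$\log\pi^\theta(s,a)=\phi_{sa}\cdot\theta-\max_b\phi_{sb}\cdot\theta+O(1).$$

Finally, (2) gives

$$J^*-J(\theta_t)=\sum_{s,a}d^{\theta_t}(s)\,\pi^{\theta_t}(s,a)\,\big(-A^*(s,a)\big).\tag{12}$$

By (9), the terms with $-A^*(s,a)>C\varepsilon$ tend to zero. This proves (10), and it proves convergence to $J^*$ when $C\varepsilon<\Delta$. The sum (12) is within constant factors of the largest probability of a suboptimal action, so (9) also gives (11). □

### 6.4 The Step-Size Condition

We next show what happens when (E) fails. Call $u\in H$ *generic* if $u\cdot z\ne0$ for every nonzero $z\in U$. Say that the algorithm *locks onto* $u$ if $\pi^{\theta_t}(s,a)\to0$ whenever $a$ does not maximize $\phi_{sa}\cdot u$.

**Lemma 10** Suppose $\beta_t$ is deterministic and (E) fails. Fix a generic $u$, a time $m$ and numbers $b,B>0$. Condition on any history with $w_m=Mu$ and $\theta_m=bMu$. The probability that $\sup_{t\ge m}|\delta_t|\le BM$ and the algorithm does not lock onto $u$ tends to zero as $M\to\infty$, uniformly over histories and reward distributions.

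**Proof** Choose $\rho,c>0$ so that, whenever $|u'-u|\le\rho$ and $0\ne z\in U$, the number $u'\cdot z$ has the sign of $u\cdot z$ and absolute value at least $c$. Let $T$ be the first $t\ge m$ with $|w_t-Mu|>\rho M$.

For $m\le t<T$ we have $\theta_t=M(b+\tau_t-\tau_m)u'$ for some such $u'$. Each nonmaximizing action therefore has probability at most

$$\eta_t=\exp\big(-cM(b+\tau_t-\tau_m)\big).$$

In particular, $T=\infty$ implies that the algorithm locks onto $u$. The maximizing actions in a state share one feature vector, so $\mathbf E[|\psi_t|\mid\mathcal F_t]\le K\eta_t$ for $m\le t<T$.

If $T<\infty$ and $\sup_{t\ge m}|\delta_t|\le BM$, the recursion for $w_t$ gives $\rho M\le KM\sum_{m\le t<T}\alpha_t|\psi_t|$. The constants $K$ here are deterministic and independent of $M$. By Markov's inequality, this event has probability at most $K\sum_{t\ge m}\alpha_t\eta_t$. Since (E) fails, the sum is finite for large $M$. It tends to zero by dominated convergence. □

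**Theorem 2** Let the step sizes be deterministic.

(a) If (E) holds, the conclusions of Theorem 1 hold with probability one, in every problem and from every initial condition.

(b) Fix any problem with $C\varepsilon<\Delta$. Then $J(\theta_t)\to J^*$ almost surely from every initial condition if and only if (E) holds. If (E) fails, there are initial conditions from which $\liminf_t(J^*-J(\theta_t))\ge d_{\min}\Delta$ with probability arbitrarily close to one.

(c) If (E) fails, then for every $\eta>0$ there is a problem with one state, two actions and $\varepsilon=0$ in which the algorithm, with all iterates started at zero, converges to the worse action with probability at least $1-\eta$.

**Proof** (a) By Lemma 7(a), $\kappa=1+\sup_t\|\phi w_t\|_{\rm sp}$ is almost surely finite. We have

$$p_t\ge|\mathcal A|^{-1}e^{-\|\phi\theta_t\|_{\rm sp}}\ge|\mathcal A|^{-1}e^{-\|\phi\theta_0\|_{\rm sp}}e^{-\kappa\tau_t}.\tag{13}$$

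Thus (E) gives $\sum\alpha_tp_t=\infty$ almost surely.

(b) Sufficiency follows from (a). For necessity, we first find $u^*$ with $\|\phi u^*-A^*\|_{\rm sp}<\Delta$. Apply (a) with any schedule satisfying (E), such as $\alpha_t\asymp t^{-2/3}$ and $\beta_t\asymp1/(t\log t)$, and take a limit point of $w_t$ in (8). After a small perturbation, $u^*$ is generic.

In each state, $\phi u^*$ ranks every optimal action strictly above every suboptimal one. Hence $u=-u^*$ selects only suboptimal actions in any state that has one.

Now take a schedule violating (E), fix $v_0$ and $\hat J_0$, and set $\theta_0=w_0=Mu$. By Lemma 6, $\Pr(\sup_t|\delta_t|\le M)\to1$ as $M\to\infty$. By Lemma 10, the probability of locking onto $u$ tends to one. On that event (12) gives the stated loss.

(c) Take $\phi_0=0$ and $\phi_1=1$, and fix $0<q<\min(\eta,1)$. Action 0 pays zero. Action 1 pays $M/q$ with probability $q$ and $-M$ otherwise, so its mean is $qM>0$. Here $\varepsilon=0$ and $|\delta_t|\le2M/q$.

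All iterates remain zero until the first time $k$ at which action 1 is taken. This time is geometric, and its law does not depend on $M$. With probability $1-q$ the reward is then $-M$, in which case

$$w_{k+1}=Mu,\qquad\theta_{k+1}=\beta_kMu,\qquad u=-\tfrac12\alpha_k(1-\xi_k)<0.$$

For each $k$, Lemma 10 shows that the conditional probability of locking onto action 0 tends to one. Summing over $k$, the probability of failure has lower limit at least $1-q$ as $M\to\infty$. □

**Remark 1** If $\alpha_t\asymp t^{-a}$ with $1/2<a<1$, then (E) holds whenever $\beta_t=o(1/t)$. For any $\alpha_t$, it fails whenever $\liminf t\beta_t>0$. It thus fails for every power-law actor schedule allowed by (3), including the one used in the experiments of [6].

**Remark 2** Remark 1 of [6] conjectures that unprojected actor iterates remain bounded. For Algorithm 3, Theorem 2 shows that $|\theta_t|\to\infty$ when (E) holds and $C\varepsilon<\Delta$. It is the direction $w_t$ that always remains bounded.

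The last result concerns speed. Deterministic schedules satisfying (E) cannot give a polynomial rate, but a normalized schedule can.

**Corollary 1** (a) If the step sizes are deterministic and satisfy (E), then almost surely

$$\limsup_t\frac{\log(J^*-J(\theta_t))}{\log t}=0.$$

(b) Let $\alpha_t\asymp t^{-a}$ with $1/2<a<1$, and take

$$\beta_t=\frac{1-a}{(t+1)\,(1+\|\phi w_{t+1}\|_{\rm sp})}.$$

Then the conclusions of Theorem 1 hold with probability one. If $\varepsilon=0$, then almost surely

$$J^*-J(\theta_t)=t^{-\gamma+o(1)},\qquad\gamma=\frac{(1-a)\Delta}{1+\|A^*\|_{\rm sp}}.$$

**Proof** (a) Condition (E) forces $\liminf\tau_t/\log t=0$. By (12) and (13), $J^*-J(\theta_t)\ge e^{-K(1+\tau_t)}$. The loss is also bounded above.

(b) Clearly $\beta_t=o(\alpha_t)$. The proof of Lemma 7(a) does not use $\sum\beta_t=\infty$, so $w_t$ is bounded. It follows that $\sum\beta_t=\infty$, and (3) holds.

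The normalization gives $\|\phi\theta_t\|_{\rm sp}\le(1-a)\log t+K$. Hence $p_t\ge t^{a-1}/K$ and $\sum\alpha_tp_t=\infty$. If $\varepsilon=0$, then (8) gives $\tau_t\sim(1-a)\log t/(1+\|A^*\|_{\rm sp})$. Substitute this into (11). □

## 7 Relation to Previous Results

**The algorithms of Bhatnagar et al. [6, 7].** Their results locate the limits of a projected recursion at, or near, equilibria of a differential equation. They give no comparison with $J^*$. For Algorithm 3 with Gibbs policies and nonincreasing $\alpha_t$, we remove the projection, obtain a global last-iterate guarantee, and identify exactly which step sizes deliver convergence to the optimum. The recent concentration bound of Panda and Bhatnagar [20], for the ordinary-gradient algorithm, retains projections and assumes strong concavity.

**Global bounds with function approximation.** Agarwal et al. [1] related the loss of natural policy gradient to a compatible approximation error. Wang et al. [23] and Ganesh, Mondal and Aggarwal [8] give finite-time bounds of this type for average-reward actor-critic methods. Their theorems assume a uniform lower bound on the Fisher matrix. No Gibbs class over finitely many states and actions has one, since $G(Mu)\to0$ for generic $u$. Recent work addresses this through exploratory regression [5], and [9, 14] give sample-complexity bounds for other single-loop schemes. We give no finite-time bound, and our error (4) is a uniform one. In exchange we treat the unmodified on-policy recursion, and sufficiently small approximation errors leave no error floor.

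**Convergence without added exploration.** The closest positive result is that of Hu, Ji and Telgarsky [10]. They treat linear MDPs on one trajectory without projection or exploration, but run a long TD loop between policy updates. Mei et al. [18] prove almost sure optimality for a tabular natural-gradient method that uses importance weights and exact value baselines. The fully incremental analysis of Khodadadian et al. [12] is tabular and adds exploration. Theorem 2 uses one transition per update, learned values, and function approximation in both actor and critic.

**Premature commitment.** Lamberton, Pagès and Tarrès [16] showed that step sizes decide whether a two-armed bandit algorithm can select the wrong arm. Mei et al. [17] explained failures of on-policy methods by the rate at which they commit to an action. Lemma 10 follows this line of thought. Here the relevant sum is $\sum\alpha_tp_t$ and not $\sum p_t$, because each visit corrects $w_t$ only by an amount of order $\alpha_t$.

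## 8 Conclusions and Future Work

With sufficiently accurate features and deterministic step sizes, incremental natural actor-critic reaches the optimal average reward from every initial condition exactly when (E) holds. With arbitrary features, (E) bounds the limiting loss by a multiple of the approximation error. A normalized actor step keeps these guarantees and, with accurate features, gives a polynomial rate.

Three questions remain. Our constant $C$ involves the number of deterministic policies and the geometry of the feature differences, and we do not know its true order. The analysis does not bound the time before the asymptotic rate takes hold. Finally, Lemma 5 relies on the finiteness of $U$, so continuous action spaces would need a different stability argument.
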